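# The Value of Symmetry in High Dimensional Ill-Conditioned Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the transition matrix of a vector autoregressive (VAR) model deteriorate with the condition number $\kappa$ of the marginal covariance matrix. We ask how much is gained by knowing that the transition matrix is symmetric. A count of parameters suggests a factor of two. We show that symmetry in fact changes the order of the dependence on $\kappa$. Suppose that the dimension $d$ is large, the noise covariance is unknown, and the columns of the transition matrix lie in an $L_q$ ball. Without symmetry, a fixed entrywise accuracy requires a series of length at least $\kappa\log d$. With symmetry and $0<q<1$, the necessary and sufficient length is $\kappa^{q/(2-q)}\log d$, up to a power of $\log\kappa$. For exactly sparse symmetric matrices, the dependence on $\kappa$ is $\exp\{\Theta(\sqrt{\log\kappa})\}$, which is below every power of $\kappa$ and above every power of $\log\kappa$. In fixed dimension the dependence disappears. The high dimensional upper bounds are attained by a combinatorial Dantzig-type estimator, and the lower bounds hold for all estimators.

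## 1 Introduction

The vector autoregressive (VAR) model is a standard description of interacting time series in economics, neuroscience, and control. In diffusion on a network, and in other systems with reciprocal coupling, the transition matrix is symmetric. The noise has no reason to be isotropic. When it is concentrated on a few directions, the covariance matrix of the process can be very badly conditioned (Mullhaupt and Riedel, 2004).

This paper studies the two features together. We observe $X_1,\ldots,X_T\in\mathbb R^d$ from the stationary process

$$X_t=A^{\mathrm T}X_{t-1}+Z_t,\qquad Z_t\sim N_d(0,\Psi),\qquad X_t\sim N_d(0,\Sigma),\tag{1.1}$$

where $A$ and $\Psi$ are unknown and $\Sigma$ has condition number at most $\kappa$.

Han, Lu and Liu (2015) estimated a weakly sparse $A$ by a linear program built on the Yule–Walker equation. Their entrywise bound contains the factor $\|\Sigma^{-1}\|_1\|\Sigma\|_2$, which is at least the condition number of $\Sigma$. For condition number $\kappa$, the bound is therefore informative only when $T\gtrsim\kappa^2\log d$. They also considered symmetric $A$ with a general noise covariance. For this case they symmetrized their estimate after fitting, which turns an $L_1$ bound into a spectral norm bound of the same size. This leaves a natural question: *how much is the symmetry of the transition matrix worth?*

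Three lines of later work are relevant. First, the lasso analyses of Basu and Michailidis (2015) and Kock and Callot (2015) do not use symmetry, and their bounds depend polynomially on extreme or restricted eigenvalues. Zhou and Tu (2026) determined the error of unrestricted least squares under anisotropic noise, and its square is at least of order $\kappa/T$ when $\|A\|_2\le1/2$. Second, Zheng and Cheng (2021) and Tyagi and Efimov (2023) studied linear and convex restrictions on $A$. A linear restriction enters their Frobenius norm rates through its dimension, which symmetry roughly halves. Third, and closest to us, Vu, Lokhov and Vuffray (2025) showed that $O(\log d)$ observations suffice for entrywise estimation of a symmetric $A$, even a dense one, when $\Psi=\sigma^2I_d$. They used an identity between the lag 1 and lag 3 autocovariances (see also Chen, Wang and Shen, 2022). In that model the condition number is at most $(1-\|A\|_2^2)^{-1}$, and the identity fails for general $\Psi$.

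We answer the question for unknown $\Psi$, over the sparse and weakly sparse classes of Han, Lu and Liu. Suppose that $\|A\|_2\le1/2$ and $\max_j\sum_i|A_{ij}|^q\le s$, with $q$ and $s\ge3$ fixed. Let $T^*$ be the shortest length at which some estimator has entrywise error below $1/5$ with probability above $2/3$, uniformly over the class. Without symmetry, $T^*>\kappa\log d$. With symmetry, for $d\ge\kappa^3$ and large $\kappa$, we prove

$$\kappa^{q/(2-q)}\log d\ \lesssim\ T^*\ \lesssim\ \kappa^{q/(2-q)}(\log\kappa)^{O(1)}\log d\qquad(0<q<1),\tag{1.2}$$

$$\frac{e^{\sqrt{\log(s-1)\log\kappa}}}{(\log\kappa)^{1/4}}\ \lesssim\ T^*\ \lesssim\ e^{\sqrt{2\log(2s)\log\kappa}}\,\log\kappa\,\log d\qquad(q=0).\tag{1.3}$$

There are three consequences. (i) Symmetry saves a power of $\kappa$ for every $q<1$, and the exponent $q/(2-q)$ is exact. (ii) A sparse symmetric matrix can be learned from $d^{o(1)}$ observations whenever $\kappa$ is polynomial in $d$. (iii) No estimator has a guarantee that is polynomial in $s$, $\log d$, and $\log\kappa$, although $\kappa$ plays no role in fixed dimension. To our knowledge, neither a bound sublinear in $\kappa$ nor a lower bound growing with $\kappa$ was known for symmetric transition matrices.

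Section 2 sets up the model and Section 3 defines the estimators. The results are stated in Section 4, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Background

For a matrix $M$, we write $\|M\|_1$ and $\|M\|_2$ for the induced norms, $\|M\|_{\mathsf F}$ for the Frobenius norm, and $\|M\|_{\max}$ for the largest absolute entry. A vector is $m$-sparse if it has at most $m$ nonzero entries. For $q=0$, the sum $\sum_i|u_i|^q$ counts the nonzero entries of $u$. For positive semidefinite $M$, put $\|u\|_M=(u^{\mathrm T}Mu)^{1/2}$. The standard basis is $e_1,\ldots,e_d$.

In (1.1), the $Z_t$ are independent, and $Z_t$ is independent of $(X_{t'})_{t'<t}$. Stationarity gives

$$\Psi=\Sigma-A^{\mathrm T}\Sigma A\preceq\Sigma,\qquad E(X_tX_{t+l}^{\mathrm T})=\Sigma A^l\quad(l\ge0).\tag{2.1}$$

We require $\Sigma$ to be positive definite, but $\Psi$ may be dense or singular. For $0\le q<1$ and $0<\rho<1$, let $\mathcal P(q,s,\rho,\kappa)$ be the set of models (1.1) with

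$$A=A^{\mathrm T},\qquad\max_j\sum_i|A_{ij}|^q\le s,\qquad\|A\|_2\le\rho,\qquad\|\Sigma\|_2\|\Sigma^{-1}\|_2\le\kappa.$$

Throughout, $d\ge4$, $s\ge2$, and $\kappa\ge30$. We put

$$\alpha=\frac q{2-q},\qquad L=\frac{\min(2d,\ 3+\log\kappa)}{1-\rho},\qquad n=T-1.$$

The sample covariance matrices at lags 0 and 1, and the Yule–Walker residual, are

$$S=\frac1n\sum_{t=1}^nX_tX_t^{\mathrm T},\qquad S_1=\frac1n\sum_{t=1}^nX_tX_{t+1}^{\mathrm T},\qquad R=S_1-SA=\frac1n\sum_{t=1}^nX_tZ_{t+1}^{\mathrm T}.$$

## 3 Methods and Algorithms

Consider two independent white noise series with variances $1$ and $1/\kappa$. The coefficient of the second series in the equation of the first has standard error about $(\kappa/T)^{1/2}$. The opposite coefficient has standard error about $(\kappa T)^{-1/2}$. Under symmetry the two coefficients are equal, so the more precise estimate serves for both.

Symmetric least squares performs this exchange in every orthonormal basis at once. The estimator $\widetilde A$ solves the symmetric Procrustes problem (Higham, 1988), whose normal equation is

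$$S\widetilde A+\widetilde AS=S_1+S_1^{\mathrm T}.\tag{3.1}$$

When $S$ is positive definite, the solution is unique and symmetric, and one eigendecomposition of $S$ computes it.

When $d>T$, the matrix $S$ is reliable only on sparse vectors. We therefore impose the Yule–Walker equation on all sparse combinations of the series, each at its own scale. Given tuning parameters $\lambda$ and $\bar m$, let

$$\begin{aligned}\widehat A\in{}&\operatorname*{argmin}_{M=M^{\mathrm T}}\ \max_j\sum_i|M_{ij}|^q,\\&\text{subject to }\ |w^{\mathrm T}(SM-S_1)u|\le\lambda\sqrt m\,\|w\|_S\|u\|_S\\&\text{for all }1\le m\le\bar m\text{ and all }m\text{-sparse }u,w.\end{aligned}\tag{3.2}$$

The minimum is attained whenever the program is feasible. Otherwise we set $\widehat A=0$.

The constraints with $m=1$ are a standardized form of the constraint of Han, Lu and Liu, which descends from the Dantzig selector (Candès and Tao, 2007). The constraints with larger $m$ are especially tight on combinations with small variance. The program does not require $s$, and our choice of tuning parameters uses $\kappa$ only through its logarithm. The program is combinatorial, and we use it to determine what is statistically possible.

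## 4 Theoretical Properties

We first bound the error of (3.2) and derive sign recovery. We then treat (3.1), and finish with the lower bounds.

**Theorem 4.1.** *There are absolute constants $C_0$ and $C$ with the following property. Suppose that the model belongs to $\mathcal P(q,s,\rho,\kappa)$, and let $\widehat A$ solve (3.2) with*

$$\lambda=C_0\Big(\frac{\log d}n\Big)^{1/2},\qquad\bar m=\Big\lfloor\frac n{C_0L\log d}\Big\rfloor.$$

*For $0<\delta\le1$, put $H=(2s\delta^{-q})^{1+\alpha}$ and*

$$F=\min\Big\{H^2e^{\sqrt{2\log H\log\kappa}},\ \ H^3(\log\kappa)^{\log H/\log(1+\alpha)}\Big\},$$

*where the second term is omitted if $q=0$. If*

$$n\ge C(L+\delta^{-2})\,\kappa^\alpha F\log d,\tag{4.1}$$

*then, with probability at least $1-d^{-1}$,*

$$\|\widehat A-A\|_{\max}\le\max_j\|(\widehat A-A)e_j\|_2\le3\delta,\qquad\|\widehat A-A\|_2\le\|\widehat A-A\|_1\le2s(3\delta)^{1-q}.$$

The proof examines powers of the error $\Delta=\widehat A-A$. The constraints force $\Delta$ to shrink sparse vectors in the norm $\|\cdot\|_S$. Passing to the Euclidean norm costs a factor $\kappa^{1/2}$. We pay this factor only once, after $k$ applications of $\Delta$, and then use the inequality $\|\Delta e_j\|_2^k\le\|\Delta^ke_j\|_2$, which holds by symmetry. This use of powers comes from the theory of operators on spaces with two norms (Krein, 1947; Lax, 1954). The difficulty here is that each application of $\Delta$ makes the vector less sparse, and so weakens the available constraint. The factor $\kappa^\alpha F$ balances these two effects.

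**Example 4.2.** *For $q=0$, the quantity $F$ does not depend on $\delta$. If $n\ge2CLF\log d$, the choice $\delta^2=2CF\log d/n$ gives*

$$\|\widehat A-A\|_{\max}\lesssim s\,\exp\Big\{\sqrt{\tfrac12\log(2s)\log\kappa}\Big\}\Big(\frac{\log d}T\Big)^{1/2}.$$

*For fixed $s$ and $\rho$, and $\kappa$ polynomial in $d$, a series of length $\exp\{O(\sqrt{\log d})\}$ is thus enough for consistency.*

The same length suffices to recover the Granger causality network when its edges are not too weak.

**Corollary 4.3.** *Under the conditions of Theorem 4.1, suppose that every nonzero entry of $A$ exceeds $6\delta$ in absolute value. Set to zero the entries of $\widehat A$ with absolute value at most $3\delta$. With probability at least $1-d^{-1}$, the result has the same sign pattern as $A$.*

When the series is long compared with the dimension, neither sparsity nor conditioning is needed.

**Proposition 4.4.** *Let $A$ be symmetric with $\|A\|_2\le\rho$, and let $\Sigma$ be positive definite with any condition number. There is an absolute constant $C$ such that, if $n\ge Cd^2/(1-\rho)$, the solution of (3.1) satisfies $\|\widetilde A-A\|_2\le C(d/n)^{1/2}$ with probability at least $1-e^{-d}$.*

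In view of this proposition, one might expect the dependence on $\kappa$ in Theorem 4.1 to be removable. The next theorem shows that it is not.

**Theorem 4.5.** *Every estimator $\check A$ based on $X_1,\ldots,X_T$ satisfies*

$$\sup_{\mathcal P(q,s,1/2,\kappa)}\mathbb P\big(\|\check A-A\|_{\max}\ge1/5\big)\ge1/3\tag{4.2}$$

*in each of the following cases.*

*(i) $0<q<1$ and, with $m=\lfloor(s-1)^{1+\alpha}\kappa^\alpha\rfloor$,*

$$d\ge(10m)^3,\qquad T\le\frac{m\log d}{15}.$$

*(ii) $q=0$, $s\ge3$ is an integer, and*

$$d\ge12sT,\qquad T\le\frac{e^{\sqrt{\log(s-1)\log\kappa}}}{140\,s^3(\log\kappa)^{1/4}}.$$

In both constructions, the first series is a linear function of the others plus a faint scalar autoregression. The coefficient of this autoregression is close to $A_{11}$, but the linear function has too many unknown weights to be removed. Hiding a signal behind many small regression coefficients is a familiar device (Ingster, Tsybakov and Verzelen, 2010; Cai and Guo, 2017). Here the weights must also form an eigenvector of a sparse symmetric matrix. For $q=0$ we achieve this with a random tree whose edges are too weak to detect. The tree has depth about $\log T/\log(s-1)$, and each level costs a factor of about $T$ in the condition number. Hence $\log\kappa\approx(\log T)^2/\log(s-1)$.

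For comparison, we record what happens without symmetry.

**Proposition 4.6.** *If the condition $A=A^{\mathrm T}$ is removed from the class, then (4.2) holds for every $0\le q<1$ whenever $T\le\kappa\log d$.*

Finally, let $T^*$ be the least $T$ for which (4.2) fails for some estimator over the symmetric class.

**Corollary 4.7.** *Fix $0\le q<1$ and an integer $s\ge3$. For all sufficiently large $\kappa$ and all $d\ge\kappa^3$, the bounds (1.2) and (1.3) hold with constants depending only on $q$ and $s$. In particular, if $q=0$ and $d$ is polynomial in $\kappa$, then $\log T^*\asymp\sqrt{\log\kappa}$.*

## 5 Discussions

Symmetry lets directions with little noise supply the coefficients of directions with much noise. In low dimensions this removes the condition number. In high dimensions the directions with little noise can be reached only through sparse combinations of the series, and (1.2) and (1.3) measure the resulting loss. In our lower bounds $A$ and $\Sigma$ commute, so assuming time reversibility as well would not reduce the loss.

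Our bounds leave two gaps. For $q>0$ they differ by a power of $\log\kappa$. For $q=0$ the constants in the exponent differ, by a ratio that tends to $\sqrt2$ as $s$ grows. The lower bounds concern a fixed accuracy, and we do not claim that Theorem 4.1 is sharp as $\delta\to0$. We have treated only lag one. The main practical question is whether a polynomial time estimator can achieve a sample size sublinear in $\kappa$ when $d\gg T$.

## A Proofs of Main Results

### A.1 Proof of Theorem 4.1

We begin with two lemmas that measure deviations in the norm $\|\cdot\|_\Sigma$. In this norm the condition number enters only through $L$.

**Lemma A.1.** *If $\|w\|_\Sigma=1$, the covariance matrix $Q_w$ of $(w^{\mathrm T}X_t)_{t=1}^n$ satisfies $\|Q_w\|_2\le L$.*

*Proof.* By (2.1), the entry at lag $l$ is $w^{\mathrm T}\Sigma A^lw$. Its absolute value is at most $1$, and also at most $\|A^lw\|_\Sigma\le\kappa^{1/2}\rho^l$. Every absolute row sum is therefore at most

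$$1+2\int_0^\infty\min\{1,\kappa^{1/2}e^{-(1-\rho)x}\}\,dx\le\frac{3+\log\kappa}{1-\rho}.$$

Next, complete $w$ to a $\Sigma$-orthonormal basis $w_1,\ldots,w_d$. Since $\sum_iw_iw_i^{\mathrm T}=\Sigma^{-1}$, the entry of $\sum_iQ_{w_i}$ at lag $l$ is $\operatorname{tr}(A^l)$, whose absolute value is at most $d\rho^l$. Hence $\|Q_w\|_2\le\|\sum_iQ_{w_i}\|_2\le2d/(1-\rho)$. $\square$

**Lemma A.2.** *There is an absolute constant $C_1$ with the following property. Let $J$ and $J'$ be sets of at most $m$ coordinates, let $x\ge m\ge1$, and suppose that $n\ge C_1Lx$. With probability at least $1-e^{-x}$, all $w$ supported on $J$ and all $u$ supported on $J'$ satisfy*

$$\tfrac12\|w\|_\Sigma^2\le\|w\|_S^2\le\tfrac32\|w\|_\Sigma^2,\qquad|w^{\mathrm T}Ru|\le C_1(x/n)^{1/2}\|w\|_\Sigma\|u\|_\Sigma.$$

*Proof.* Take $1/4$-nets of the two $\Sigma$-unit spheres, each with at most $9^m$ points. The supremum of the absolute value of a quadratic or bilinear form is at most twice its maximum over the nets (Vershynin, 2018, Section 4.4).

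For a fixed unit $w$, the variable $n\|w\|_S^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to $n$ and, by Lemma A.1, are at most $L$. Bernstein's inequality gives

$$\mathbb P\big(|\|w\|_S^2-1|>1/4\big)\le2e^{-cn/L}$$

for an absolute constant $c>0$.

For a fixed unit $u$, (2.1) shows that $u^{\mathrm T}Z_{t+1}$ has variance at most one. Conditioning successively on the past gives, for every real $\theta$,

$$E\exp\big(\theta n\,w^{\mathrm T}Ru-\theta^2n\|w\|_S^2/2\big)\le1.$$

With $\theta=\pm2z/3$ we obtain

$$\mathbb P\big(|w^{\mathrm T}Ru|>z,\ \|w\|_S^2\le3/2\big)\le2e^{-nz^2/3}.$$

Take $z=(C_1/2)(x/n)^{1/2}$. The total failure probability is at most $2\cdot9^me^{-cC_1x}+2\cdot81^me^{-C_1^2x/12}$, which is below $e^{-x}$ for large $C_1$. $\square$

*Proof of Theorem 4.1.* The estimator is unchanged when the data are multiplied by a constant, so we assume that $\|\Sigma\|_2=1$. Let $C_0=4C_1$.

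**Step 1: the good event.** For every $m\le\bar m$, apply Lemma A.2 with $x=4m\log d$ to all pairs of sets of size $\min(m,d)$. The total failure probability is at most $\sum_{m\ge1}d^{-2m}\le d^{-1}$. The rest of the proof takes place on the complementary event. There,

$$(2\kappa)^{-1}\|u\|_2^2\le\|u\|_S^2\le\tfrac32\|u\|_2^2\qquad\text{for all }\bar m\text{-sparse }u,\tag{A.1}$$

and $A$ is feasible in (3.2). The symmetric matrix $\Delta=\widehat A-A$ therefore satisfies

$$|w^{\mathrm T}S\Delta u|\le2\lambda\sqrt m\,\|w\|_S\|u\|_S\qquad(m\le\bar m;\ u,w\ m\text{-sparse}).\tag{A.2}$$

By minimality, $\max_j\sum_i|\Delta_{ij}|^q\le2s$. Since $x\mapsto|x|^q$ is subadditive,

$$\sum_i|(\Delta u)_i|^q\le2s\sum_i|u_i|^q\qquad(u\in\mathbb R^d).\tag{A.3}$$

**Step 2: choice of scales.** Define $c_0=0$ and $c_{i+1}=(1+\alpha)c_i+i$. Let $k$ be the least integer with $H^{c_k}\ge\kappa$. As $c_1=0$, we have $k\ge2$.

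By minimality, $c_{k-1}<\log\kappa/\log H\le\log\kappa$. The recursion gives $c_{k-1}\ge(k-2)^2/2$, so $k\le2+(2\log\kappa/\log H)^{1/2}$. For $k\ge3$ it also gives $c_{k-1}\ge(1+\alpha)^{k-3}$, so $k\le3+\log\log\kappa/\log(1+\alpha)$ when $q>0$. Together these show that $H^k\le F$.

Put

$$t_j=(H^{c_{k-j}}/\kappa)^{1/2}\quad(0\le j\le k),\qquad m_j=\lceil H^jt_j^{-2\alpha}\rceil\quad(1\le j\le k).$$

Then $t_0\ge1>t_1\ge\cdots\ge t_k=\kappa^{-1/2}$. The $m_j$ are nondecreasing, and $m_j\le2H^jt_j^{-2\alpha}$. With $i=k-j$,

$$m_j\frac{t_{j-1}^2}{t_j^2}\le2H^j\cdot\kappa^\alpha H^{-\alpha c_i}\cdot H^{\alpha c_i+i}=2H^k\kappa^\alpha\le2F\kappa^\alpha.$$

For large enough $C$, condition (4.1) thus implies

$$m_k\le\bar m,\qquad8\lambda\sqrt{m_j}\,t_{j-1}\le\delta t_j\quad(1\le j\le k).\tag{A.4}$$

**Step 3: iteration.** Fix a standard basis vector $e$ and let $y_j=\delta^{-j}\Delta^je$. By (A.3), $\sum_i|(y_j)_i|^q\le(2s\delta^{-q})^j$. For $j\ge1$ and any $m\ge m_j$, we can write $y_j=\sum_{l\ge0}y_j^{(l)}$ with $m$-sparse terms such that

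$$\sum_{l\ge1}\|y_j^{(l)}\|_2\le t_j.\tag{A.5}$$

Indeed, for $q>0$, Lemma B.1 bounds this sum by $(H^j/m)^{1/(2\alpha)}\le t_j$. For $q=0$, the vector $y_j$ is itself $m_j$-sparse. The vector $y_0=e$ has such a decomposition for every $m\ge1$. When $m\le\bar m$, (A.1) and (A.5) give

$$\sum_{l\ge0}\|y_j^{(l)}\|_S\le\|y_j\|_S+2\sum_{l\ge1}\|y_j^{(l)}\|_S\le\|y_j\|_S+3t_j.\tag{A.6}$$

We claim that $\|y_j\|_S\le3t_j$ for $0\le j\le k$. For $j=0$ this follows from (A.1). Assume the claim for $j-1$. Decompose both $y_j$ and $y_{j-1}$ with $m=m_j$, and apply (A.2) to each pair of terms. By (A.6) and (A.4),

$$\delta\|y_j\|_S^2=y_j^{\mathrm T}S\Delta y_{j-1}\le12\lambda\sqrt{m_j}\,t_{j-1}(\|y_j\|_S+3t_j)\le\tfrac32\delta t_j(\|y_j\|_S+3t_j).$$

This quadratic inequality implies $\|y_j\|_S\le3t_j$, which proves the claim.

**Step 4: return to the Euclidean norm.** By (A.1) and (A.5),

$$\|y_k\|_2\le\sqrt{2\kappa}\,\|y_k^{(0)}\|_S+t_k\le\sqrt{2\kappa}\,\big(3+\sqrt{3/2}\big)t_k+t_k<7.$$

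Since $\Delta$ is symmetric, the spectral theorem and Jensen's inequality give

$$\|\Delta e\|_2^{2k}=(e^{\mathrm T}\Delta^2e)^k\le e^{\mathrm T}\Delta^{2k}e=\delta^{2k}\|y_k\|_2^2.$$

Hence $\|\Delta e\|_2\le7^{1/k}\delta\le3\delta$. Finally, $\|\Delta\|_1\le2s\|\Delta\|_{\max}^{1-q}$, and $\|\Delta\|_2\le\|\Delta\|_1$ by symmetry. $\square$

### A.2 Proof of Theorem 4.5

In each case we construct two priors, indexed by $h\in\{0,1\}$, and apply Lemma B.2. Every model in their supports has a symmetric $A$ with $\|A\|_2\le1/2$, and

$$\Sigma=I_d-(1-\tau)vv^{\mathrm T},\tag{A.7}$$

where $v$ is a unit eigenvector of $A$ and $0<\tau<1$. Then $\Psi=\Sigma(I_d-A^2)$ is positive definite, so the model is well defined. Its condition number is $1/\tau$.

*Proof of part (i).* **Step 1: the priors.** Put $\tau=1/\kappa$ and $N=\lfloor(d-1)/(2m)\rfloor\ge d/(4m)$. Choose disjoint sets $G_0,G_1\subset\{2,\ldots,d\}$, each divided into $m$ blocks of size $N$.

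Under prior $h$, let $a=h/2$ and $a'=(1-h)/2$. Choose one coordinate uniformly and independently from each block of $G_{1-h}$. Let $\omega$ be $m^{-1/2}$ times the indicator of the chosen set. Let $\Lambda$ be diagonal, with entry $a'$ at coordinate 1, entries $1/2$ on $G_1$, and zeros elsewhere. Define

$$v=\frac{e_1+\sqrt\tau\,\omega}{\sqrt{1+\tau}},\qquad A=\Lambda+(a-a')vv^{\mathrm T},$$

and take $\Sigma$ from (A.7).

Since $\Lambda v=a'v$, we have $Av=av$, and all eigenvalues of $A$ lie in $\{0,1/2\}$. Each column has at most $m$ nonzero off-diagonal entries, each of absolute value at most $(\tau/m)^{1/2}$. Hence

$$\sum_i|A_{ij}|^q\le1+m^{1-q/2}\tau^{q/2}\le s.$$

The values of $A_{11}$ under the two priors differ by $(1-\tau)/\{2(1+\tau)\}>2/5$.

**Step 2: a common reference law.** Let $\Gamma$ and $\Gamma'$ be the $T\times T$ covariance matrices of unit-variance scalar autoregressions with coefficients $a$ and $a'$. One of them is $I_T$, and the other has spectrum in $[1/3,3]$. So $\Theta=\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}$ has spectrum in $[1/3,3]$.

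The plane spanned by $e_1$ and $\omega$ is invariant under $A$ and $\Sigma$. Diagonalizing both in this plane gives

$$X_{t1}=\Big(\frac\tau{1+\tau}\Big)^{1/2}(y_t-x_t),\qquad\omega^{\mathrm T}X_t=\frac{x_t+\tau y_t}{\sqrt{1+\tau}},$$

where $y\sim N_T(0,\Gamma)$ and $x\sim N_T(0,\Gamma')$ are independent.

Let $\mathbb Q$ be the centered Gaussian law under which the $d$ series are independent, the first has covariance $\tau(\Gamma+\Gamma')/(1+\tau)$, and series $i\ge2$ is a unit-variance autoregression with coefficient $\Lambda_{ii}$. This law depends on neither $h$ nor $\omega$. The component of the process orthogonal to $e_1$ and $\omega$ has the same law under the model and under $\mathbb Q$. Under both, it is independent of the component in the plane.

Multiply each series by the inverse square root of its covariance under $\mathbb Q$. Under the model, the transformed data have covariance $I+D_\omega$, where

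$$D_\omega=(E_\omega\otimes I_T)\,K\,(E_\omega\otimes I_T)^{\mathrm T},\qquad E_\omega=(e_1,\omega),\qquad K=\begin{pmatrix}0&U\\U^{\mathrm T}&V\end{pmatrix},$$

$$U=-\frac{(\Gamma+\Gamma')^{-1/2}\Gamma'^{1/2}(I_T-\tau\Theta)}{\sqrt{1+\tau}},\qquad V=-\frac{\tau(I_T-\tau\Theta)}{1+\tau}.$$

We have $\|U\|_2^2\le\|(I_T+\Theta)^{-1}\|_2\le3/4$ and $\|V\|_2\le1/30$. Thus $\|K\|_2\le0.9$.

**Step 3: the second moment.** Let $\omega'$ be an independent copy of $\omega$, and put $c=\omega^{\mathrm T}\omega'\in[0,1]$. Let $K_c$ be obtained from $K$ by replacing $U$ with $\sqrt c\,U$ and $V$ with $cV$. Since $E_\omega^{\mathrm T}E_{\omega'}=\operatorname{diag}(1,c)$,

$$\det(I-D_\omega D_{\omega'})=\det(I-K_c^2).$$

Moreover, $\|K_c\|_2\le0.9$ and $\|K_c\|_{\mathsf F}^2\le c\|K\|_{\mathsf F}^2\le1.62\,Tc$. Using $-\log(1-z)\le z/(1-z)$ on the eigenvalues of $K_c^2$, we get $\det(I-K_c^2)^{-1/2}\le e^{5Tc}$.

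The variable $mc$ is binomial with parameters $m$ and $1/N$. By Lemma B.3, the law $\mathbb P_h$ of the data under prior $h$ satisfies

$$1+\chi^2(\mathbb P_h,\mathbb Q)\le\Big(1+\frac{e^{5T/m}}N\Big)^m\le\exp(4m^2d^{-2/3})\le e^{0.04}.$$

Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le(e^{0.04}-1)^{1/2}<1/3$, and Lemma B.2 applies. $\square$

*Proof of part (ii).* Let $b=s-1$, and let $k$ be the least integer with $N:=b^k\ge2T+2$. Then $N\le4bT$. Put

$$\varepsilon^2=\frac1{1000kN},\qquad\beta^2=\frac{\varepsilon^2}b,\qquad\gamma^2=\frac{\varepsilon^4}{100N},\qquad\tau_0=\frac{\beta^{2k}\gamma^2}{100}.$$

**Step 1: the covariance matrix.** Take disjoint sets of coordinates $V_0=\{1\},V_1,\ldots,V_k$ with $|V_j|=b^j$. Give each $i\in V_k$ its own additional coordinate $i^*$, called a leaf. This uses $p\le3N\le d$ coordinates. The remaining series are independent standard white noise in all our models, and we ignore them.

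Under both priors, draw $g\sim N_N(0,I_N)$, indexed by $V_k$, conditioned on $\|g\|_2^2\le100N$. The conditioning event has probability at least $0.99$, and on it $\gamma\|g\|_2\le\varepsilon^2$. Define a vector $\nu$ by

$$\nu_i=\beta^j\quad(i\in V_j),\qquad\nu_{i^*}=\beta^k\gamma g_i\quad(i\in V_k).$$

Write $\nu=e_1+r$. Then $\|r\|_2^2\le\sum_{j\ge1}\varepsilon^{2j}+\varepsilon^4\le2\varepsilon^2$. Take $\Sigma$ from (A.7), with $v=\nu/\|\nu\|_2$ and $\tau=\tau_0/\|\nu\|_2^2$.

We check the condition number. Since $\tau_0=\varepsilon^{2k+4}/(10^4N^2)\ge100\,\varepsilon^{2k+8}$, we have $1/\tau\le(1000kN)^{k+4}$. The arithmetic–geometric mean inequality gives

$$\log b\,\log(1/\tau)\le(\log N+4\log b)\{\log N+\log(1000k)\}\le\log^2\big(Nb^2\sqrt{1000k}\big).$$

Let $\Phi=\exp\sqrt{\log b\log\kappa}$. The assumption on $T$ gives $N\le\Phi$, so $k\le(\log\kappa/\log2)^{1/2}$. It follows that

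$$Nb^2\sqrt{1000k}\le140\,b^3T(\log\kappa)^{1/4}\le\Phi.$$

Hence $1/\tau\le\kappa$.

**Step 2: the transition matrix.** Under prior 0, let $A=0$.

Under prior 1, for each $j<k$, divide $V_{j+1}$ into $b^j$ fixed groups of size $b$. Let $\pi_j$ be a uniformly random bijection from $V_j$ to these groups, independently over $j$ and of $g$. Joining each $i\in V_j$ to the members of $\pi_j(i)$ gives a $b$-ary tree. Put

$$w=\frac\beta{2(1+\varepsilon^2)},\qquad\zeta=bw\beta\le\frac{\varepsilon^2}2,\qquad\text{so that}\quad\frac w\beta+\zeta=\frac12.$$

Let $A=A_\pi$ be the symmetric matrix with weight $w$ on each tree edge, with

$$A_{11}=\frac12-\zeta,\qquad A_{ii}=\zeta-\frac{\gamma^2g_i^2}2,\qquad A_{ii^*}=\frac{\gamma g_i}2\qquad(i\in V_k),$$

and with zeros elsewhere. Each column has at most $\max(b+1,3)=s$ nonzero entries, and $A_{11}>2/5$.

We have $A_\pi\nu=\nu/2$. At the root this is $A_{11}+bw\beta=1/2$. On $V_j$ with $0<j<k$ it is $w/\beta+bw\beta=1/2$. On $V_k$ it is $w/\beta+A_{ii}+\gamma^2g_i^2/2=1/2$. At a leaf it is $A_{ii^*}\beta^k=\nu_{i^*}/2$.

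The adjacency matrix of the tree has norm at most $2\sqrt b$. Adding the diagonal and leaf contributions gives

$$\|A_\pi-e_1e_1^{\mathrm T}/2\|_2\le2w\sqrt b+\varepsilon^2/2+\varepsilon^2/2\le2\varepsilon.$$

By Weyl's inequality, all eigenvalues of $A_\pi$ but one lie in $[-2\varepsilon,2\varepsilon]$, and the remaining one must be $1/2$. So the model belongs to $\mathcal P(0,s,1/2,\kappa)$, and

$$B_\pi:=A_\pi-vv^{\mathrm T}/2\quad\text{satisfies}\quad B_\pi v=0,\quad\|B_\pi\|_2\le2\varepsilon.$$

Comparing autocovariances shows that, under either prior, the data can be generated as

$$X_t=(I_p-vv^{\mathrm T})W_t+\sqrt\tau\,v\,y_t.\tag{A.8}$$

Here $y$ is a unit-variance scalar autoregression with coefficient $h/2$, independent of $(g,\pi,W)$. Under prior 0, $W$ is standard white noise. Under prior 1, it is a stationary VAR process with covariance $I_p$ and transition matrix $B_\pi$.

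**Step 3: the tree cannot be detected.** Fix $g$. We show that the law of $W$ under prior 1, averaged over $\pi$, is close to white noise. Given $\pi$, its covariance matrix is $I+D_\pi$, where

$$D_\pi=\sum_{l=1}^{T-1}J_l\otimes B_\pi^l,$$

and $J_l$ has ones at the positions $|t-t'|=l$ and zeros elsewhere. Thus $\|D_\pi\|_2\le2\sum_{l\ge1}(2\varepsilon)^l\le5\varepsilon$.

Let $\pi'$ be an independent copy of $\pi$, and let $f$ be the total number of fixed points of the $k$ permutations $\pi_j^{-1}\pi_j'$. The two trees share $bf$ edges. Since $A_{11}^2\le1/4$,

$$\operatorname{tr}(B_\pi B_{\pi'})=\operatorname{tr}(A_\pi A_{\pi'})-\frac14\le2bw^2f+\frac{N\varepsilon^4}4+\frac{\varepsilon^4}2\le\frac{\varepsilon^2f}2+N\varepsilon^4.$$

Also $\sum_{l\ge2}|\operatorname{tr}(B_\pi^lB_{\pi'}^l)|\le p\sum_{l\ge2}(2\varepsilon)^{2l}\le17p\varepsilon^4$, and

$$\operatorname{tr}(D_\pi D_{\pi'})=2\sum_{l=1}^{T-1}(T-l)\operatorname{tr}(B_\pi^lB_{\pi'}^l).$$

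For a $Tp\times Tp$ matrix $M$ with $\|M\|_2\le1/2$, the power series of the logarithm gives $-\log\det(I-M)\le\operatorname{tr}M+Tp\|M\|_2^2$. Taking $M=D_\pi D_{\pi'}$ and using $p\le3N$, we obtain

$$-\tfrac12\log\det(I-D_\pi D_{\pi'})\le T\varepsilon^2f/2+1000\,TN\varepsilon^4.$$

The number $\xi$ of fixed points of a uniform permutation has all factorial moments at most one. Hence $Ee^{x\xi}\le\exp(e^x-1)\le e^{2x}$ for $0\le x\le1$. By Lemma B.3, the $\chi^2$ divergence from white noise is at most

$$\exp(kT\varepsilon^2+1000\,TN\varepsilon^4)-1\le e^{0.001}-1.$$

This holds for every admissible $g$. We may therefore replace $W$ in (A.8) by white noise independent of $(g,y)$, at a cost of at most $0.016$ in total variation.

**Step 4: the scalar autoregression cannot be detected.** Now let $W$ be white noise and $h\in\{0,1\}$. Let $X_t'$ and $v'$ denote $X_t$ and $v$ with the first coordinate deleted, and regard $r$ as a vector on the same coordinates. Multiplying (A.8) by $\nu^{\mathrm T}$ gives

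$$X_{t1}=\sqrt{\tau_0}\,y_t-r^{\mathrm T}X_t'.\tag{A.9}$$

Given $(g,y)$, the $X_t'$ are independent with laws $N(\sqrt\tau\,v'y_t,\ I-v'v'^{\mathrm T})$. The Kullback–Leibler divergence of this law from $N(0,I)$ is at most $(\|v'\|_2^2y_t^2+\|v'\|_2^4)/2$. Since $\|v'\|_2^2\le2\varepsilon^2$, the expected sum over $t$ is at most $2T\varepsilon^2\le0.001$.

We make two further replacements, keeping (A.9) as the definition of the first series. First, we replace $X'$ by standard white noise independent of $(g,y)$. By Pinsker's inequality, this costs at most $0.023$. Second, we remove the conditioning on $g$, which costs at most $0.01$.

Let $G$ be the $T\times N$ matrix of observations at the leaves. Given $(X',y)$, the first series is now Gaussian with covariance

$$\beta^{2k}\gamma^2GG^{\mathrm T}=100\,\tau_0\,GG^{\mathrm T}.$$

Its mean is $\sqrt{\tau_0}\,y$ plus a fixed linear function of $X'$. Let $\mathbb Q$ be the law of the data when $y$ is replaced by zero. This law does not depend on $h$. By convexity and the formula for the mean of an inverse Wishart matrix, the Kullback–Leibler divergence of the data from $\mathbb Q$ is at most

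$$\frac{E\{y^{\mathrm T}(GG^{\mathrm T})^{-1}y\}}{200}=\frac T{200(N-T-1)}\le\frac1{200}.$$

The corresponding total variation distance is at most $0.05$. Altogether,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.016+2(0.023+0.01+0.05)<1/3,$$

and Lemma B.2 completes the proof. $\square$

### A.3 Proofs of the Remaining Results

*Proof of Corollary 4.3.* On the event $\|\widehat A-A\|_{\max}\le3\delta$, the estimate of each zero entry is removed. The estimate of each nonzero entry exceeds $3\delta$ in absolute value and has the correct sign. $\square$

*Proof of Proposition 4.4.* Since $L\le2d/(1-\rho)$ for every $\kappa$, Lemma A.2 applies with $m=x=d$. On its event $S$ is positive definite, and $\Delta=\widetilde A-A$ satisfies $S\Delta+\Delta S=R+R^{\mathrm T}$. If $\Delta u=\mu u$ with $u\ne0$, then $\mu\|u\|_S^2=u^{\mathrm T}Ru$. Lemma A.2 gives $|\mu|\le2C_1(d/n)^{1/2}$. As $\Delta$ is symmetric, this bounds $\|\Delta\|_2$. $\square$

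*Proof of Proposition 4.6.* Let $\tau=1/\kappa$ and $\Sigma=\operatorname{diag}(1,\tau,\ldots,\tau)$. Under prior 0, let $A=0$. Under prior 1, let $A=e_je_1^{\mathrm T}/2$ with $j$ uniform on $\{2,\ldots,d\}$, so that $\Psi=\Sigma-\tau e_1e_1^{\mathrm T}/4$.

After standardizing each series, the data have covariance $I+D_j$. The only nonzero entries of $D_j$ equal $\sqrt\tau/2$ and link $X_{tj}$ with $X_{t+1,1}$. For $j\ne j'$ the matrix $D_jD_{j'}$ is nilpotent, while

$$\det(I-D_j^2)^{-1/2}=(1-\tau/4)^{-(T-1)}\le e^{T\tau/3}\le d^{1/3}.$$

Lemma B.3 gives $\chi^2(\mathbb P_1,\mathbb P_0)\le(d^{1/3}-1)/(d-1)\le1/3$. The total variation distance is then below $1/3$, and Lemma B.2 applies. $\square$

*Proof of Corollary 4.7.* The upper bounds follow from Theorem 4.1 with $\rho=1/2$ and $\delta=1/16$. The lower bounds follow from Theorem 4.5. Its conditions on $d$ hold for large $\kappa$, because $d\ge\kappa^3$ and $\alpha<1$. $\square$

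## B Supporting Lemmas

The following three facts are standard. We include the short proofs.

**Lemma B.1.** *Let $0<q<1$ and $m\ge1$. Every $y\in\mathbb R^d$ is a sum of $m$-sparse vectors $y^{(0)},y^{(1)},\ldots$ with*

$$\sum_{l\ge1}\|y^{(l)}\|_2\le m^{1/2-1/q}\Big(\sum_i|y_i|^q\Big)^{1/q}.$$

*Proof.* As in Candès and Tao (2007), sort the entries by decreasing absolute value and cut them into blocks of size $m$. Let $a_l=\sum_i|y_i^{(l)}|^q$. Every entry of $y^{(l+1)}$ has absolute value at most $(a_l/m)^{1/q}$, so $\|y^{(l+1)}\|_2\le m^{1/2-1/q}a_l^{1/q}$. Finally, $\sum_la_l^{1/q}\le(\sum_la_l)^{1/q}$. $\square$

**Lemma B.2** (Le Cam)**.** *Consider two priors on a class of models, and let $\mathbb P_0$ and $\mathbb P_1$ be the induced laws of the data. Suppose that $\|A-A'\|_{\max}\ge2/5$ for all $A$ and $A'$ in the respective supports, and that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/3$. Then (4.2) holds over that class.*

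*Proof.* Decide in favor of prior 0 when the estimate is at distance less than $1/5$ from its support. This test is correct whenever the estimation error is below $1/5$. Its two error probabilities sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge2/3$. $\square$

**Lemma B.3.** *Let $D$ be a random symmetric matrix with $\|D\|_2<1$, and let $D'$ be an independent copy. Let $\mathbb P$ be the mixture of the laws $N(0,I+D)$, and let $\mathbb Q=N(0,I)$. Then*

$$4\,\mathrm{TV}(\mathbb P,\mathbb Q)^2\le\chi^2(\mathbb P,\mathbb Q)=E\det(I-DD')^{-1/2}-1.$$

*Proof.* The inequality is Cauchy–Schwarz. The matrix $M=(I+D)^{-1}+(I+D')^{-1}-I$ is positive definite. The integral under $\mathbb Q$ of the product of the two likelihood ratios is $\det\{(I+D)M(I+D')\}^{-1/2}$, and $(I+D)M(I+D')=I-DD'$. Averaging over $D$ and $D'$ gives the identity. $\square$
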